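# The sharp Hölder exponent in the nonsmooth min–max principle

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghoussoub's min–max principle is proved for functions $f=\Phi+\psi$ on a Banach space, where $\psi$ is convex, proper, and lower semicontinuous, while $\Phi$ is only locally Hölder continuous with exponent greater than $1/2$. It provides Cerami sequences $\{x_n\}$ at any finite min–max level, located up to an error $o(1+\|x_n\|)$. They give a critical point whenever a subsequence converges to a point at the same level. The exponent is sharp: even Palais–Smale sequences can fail to exist at exponent $1/2$ in $L^1$, and at every smaller exponent in each space of dimension at least two. More precisely, the principle holds in all Banach spaces for all $\Phi$ with modulus of continuity $\omega$ if and only if $\liminf_{t\to0^+}\omega(t)/\sqrt t=0$. For locally Lipschitz $\Phi$, the result removes a continuity assumption on $\psi$ from a theorem of Livrea and Molica Bisci and corrects its location statement.

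**Keywords** Nonsmooth critical point theory · Cerami sequences · Weak slope · Hölder perturbations of convex functions

**Mathematics Subject Classification** 58E05 · 49J35 · 49J52

## 1 Introduction

The mountain pass theorem of Ambrosetti and Rabinowitz [1] has been generalized by weakening each of its three ingredients:

(a) the geometry;

(b) the compactness condition;

(c) the regularity of the function.

As to (a), Ghoussoub [13] proved a min–max principle for homotopy-stable families which allows non-strict boundary inequalities and locates critical points on a dual set. As to (b), Cerami [4] showed that compactness is needed only for sequences with $(1+\|x_n\|)f'(x_n)\to0$.

Much of the work on (c) concerns functions of the form
$$f=\Phi+\psi,\qquad \psi\ \text{convex, proper, and lower semicontinuous}.\tag{1}$$
Chang [5] took $\Phi$ locally Lipschitz and $\psi=0$, Szulkin [23] took $\Phi\in C^1$, and Motreanu and Panagiotopoulos [20] combined the two settings. Livrea and Marano [15] carried Ghoussoub's principle over to the last framework, assuming that $\psi$ is continuous on each compact set where it is bounded. Under the same assumption, Livrea and Molica Bisci [17, Theorem 3.1] stated a version for Cerami sequences. Further weak compactness conditions are treated in [16, 18], and recent minimax theorems for (1) appear in [2, 9]. In all these papers $\Phi$ is at least locally Lipschitz.

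A second approach rests on the weak slope [8, 10, 14]; see [6, 7] for general min–max principles and Cerami-type conditions. It covers every continuous function on a complete metric space. A lower semicontinuous $f$ is handled through the height function on its epigraph, under the *epigraph condition*, which excludes critical points lying strictly above the graph. This condition holds for (1) when $\Phi$ is locally Lipschitz. In other situations it is checked case by case, as in [21]. It can fail for (1) at every Hölder exponent less than $1$ (Remark 4.1).

The aim of this paper is to find how much regularity of $\Phi$ the principle needs. Our main result, Theorem 3.1, yields Cerami sequences for an arbitrary $\psi$ as in (1), provided the local moduli of continuity of $\Phi$ satisfy
$$\liminf_{t\to0^+}\frac{\omega(t)}{\sqrt t}=0.\tag{2}$$
Every Hölder exponent greater than $1/2$ is thus allowed. For instance, $\Phi$ may contain the term $\int_\Omega|u|^q\,dx$ with $1/2<q<1$, on any space continuously embedded in $L^1(\Omega)$, $\Omega$ bounded. Conversely, every modulus violating (2) admits a counterexample (Corollary 4.1). We know of no earlier occurrence of this threshold.

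Theorem 3.1 goes beyond [17] in three further respects. No continuity is imposed on $\psi$, the sets of the family need not be compact, and the conclusion is expressed through the weak slope, which controls the variational inequality used there. On the other hand, our location errors are $o(1+\|x_n\|)$, whereas [17] asserts $o(1)$. This change is necessary, since the latter assertion fails for a smooth function in the plane (Example 4.1). The difficulty in locating Cerami sequences was pointed out by Stuart [22]. For $C^1$ functions, Ekeland [12] locates them by means of a weighted distance.

Section 2 proves the result that replaces the epigraph condition: under (2), the slope above the graph is determined by the slope on the graph (Theorem 2.1). Section 3 contains the min–max principle and its consequences. Section 4 is devoted to the counterexamples.

## 2 Some preliminaries

Throughout, $(X,\|\cdot\|)$ is a real Banach space, $B(x,\delta)$ is an open ball, and $d(x,V)$ is the distance from $x$ to $V$. We agree that $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. We shall use Dugundji's theorem [11]: a continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension to the whole space, with values in the same convex set.

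Let $f$ be as in (1), with $\Phi:X\to\mathbb R$ continuous, and put $D_\psi:=\{x:\psi(x)<+\infty\}$. For a ball $U$ centred in $D_\psi$, define
$$\omega_U(t):=\sup\{|\Phi(x)-\Phi(y)|:\ x,y\in U\cap D_\psi,\ \|x-y\|\le t\}.$$
Our structural hypothesis is the following.

$(\mathrm H_f^*)$ *$f=\Phi+\psi$, where $\Phi:X\to\mathbb R$ is continuous and $\psi:X\to\mathbb R\cup\{+\infty\}$ is convex, proper, and lower semicontinuous. Each point of $D_\psi$ at which $\psi|_{D_\psi}$ is discontinuous is the centre of a ball $U$ such that $\omega_U$ satisfies* (2).

Since $U\cap D_\psi$ is convex, subdividing segments gives
$$\omega_U(t)\le(1+t/a)\,\omega_U(a)\qquad\forall\,t\ge0,\ a>0.\tag{3}$$
Hence, under (2), $\omega_U$ is finite and tends to $0$ at $0$. Condition (2) passes to smaller balls.

Equip $X\times\mathbb R$ with the norm $|(x,\lambda)|:=\max\{\|x\|,|\lambda|\}$. The sets
$$E:=\{(x,\lambda):f(x)\le\lambda\},\qquad E_\kappa:=\{(x,\lambda):f(x)\le\lambda-\kappa\}\quad(\kappa>0)$$
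are closed. We write $E(z,\delta)$ for the open ball of $E$ with centre $z$ and radius $\delta$.

For $z\in E$, let $s(z)\in[0,+\infty]$ be the supremum of those $\sigma\ge0$ for which there exist $\delta>0$ and a continuous map $H:E(z,\delta)\times[0,\delta]\to X$ with
$$\|H((y,\mu),t)-y\|\le t,\qquad f(H((y,\mu),t))\le\mu-\sigma t.\tag{4}$$
The function $s$ is lower semicontinuous on $E$. For $x\in D_\psi$, the number
$$|df|(x):=s(x,f(x))$$
is the *weak slope* of [10], in the form given by Campa and Degiovanni [3]. In this notation the epigraph condition reads $\inf\{s(x,\lambda):\lambda>f(x)\}>0$. We set
$$K_c(f):=\{x\in D_\psi: f(x)=c,\ |df|(x)=0\}.$$

To relate the weak slope to variational inequalities, put
$$\Phi^0(x;u):=\limsup_{y\to x,\ u'\to u,\ t\to0^+}\frac{\Phi(y+tu')-\Phi(y)}t\in[-\infty,+\infty].$$
This is Clarke's derivative when $\Phi$ is Lipschitz near $x$. The next fact is standard for locally Lipschitz $\Phi$, and the usual proof applies.

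**Proposition 2.1** *If $x\in D_\psi$ and $|df|(x)<+\infty$, then*
$$\Phi^0(x;v-x)+\psi(v)-\psi(x)\ge-|df|(x)\,\|v-x\|\qquad\forall\,v\in D_\psi.\tag{5}$$

*Proof* The case $v=x$ is clear. Let $v\ne x$, and suppose that the left-hand side is less than $-\sigma\|v-x\|$ for some $\sigma>0$. For $(y,\mu)\in E$ and $\theta\in\,]0,1]$, convexity gives
$$f(y+\theta(v-y))\le\mu+\theta\Big[\frac{\Phi(y+\theta(v-y))-\Phi(y)}\theta+\psi(v)-(\mu-\Phi(y))\Big].$$
The bracket is less than $-\sigma\|v-y\|$ when $(y,\mu)$ is near $(x,f(x))$ and $\theta$ is small. Thus $H((y,\mu),t):=y+t(v-y)/\|v-y\|$ satisfies (4), and $|df|(x)\ge\sigma$. □

We need a version with parameters of the deformation results of Corvellec, Degiovanni, and Marzocchi [7, 8]. The gluing argument in its proof is theirs.

**Lemma 2.1** *Let $P$ be a metric space, and let $(x,\lambda):P\to E$, $\sigma:P\to\,]0,+\infty[$, and $T:P\to[0,+\infty[$ be continuous. Assume that, for each $p\in P$, one has $s(y,\mu)>\sigma(p)$ at all $(y,\mu)\in E$ such that*
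$$\sigma(p)\|y-x(p)\|\le\lambda(p)-\mu<T(p).\tag{6}$$
*Then there is a continuous map $\xi:P\to X$ with*
$$\sigma(p)\|\xi(p)-x(p)\|\le T(p),\qquad f(\xi(p))\le\lambda(p)-T(p)\qquad\forall\,p\in P.$$

*Proof* Let $\mathcal O:=\{(z,\sigma)\in E\times\,]0,+\infty[\,:s(z)>\sigma\}$. We first construct a continuous function $\tau>0$ on $\mathcal O$ and a continuous map $\Theta$, defined for $(z,\sigma)\in\mathcal O$ and $0\le t\le\tau(z,\sigma)$, such that
$$\Theta((y,\mu),\sigma,t)=(y',\mu-t)\in E,\qquad\sigma\|y'-y\|\le t.\tag{7}$$

After rescaling time in (4), we can cover $\mathcal O$ by sets $V_i=E(z_i,\delta_i)\times\,]0,\sigma_i[$ for which there are continuous maps
$$\Theta_i:E(z_i,2\delta_i)\times[0,\delta_i]\to E,\qquad\Theta_i((y,\mu),t)=(y',\mu-t),\qquad\sigma_i\|y'-y\|\le t.$$
Take a locally finite partition of unity $\{\rho_i\}$ on $\mathcal O$ with $\operatorname{supp}\rho_i\subseteq V_i$, and order the indices linearly. Let $I(z,\sigma)$ be the finite set of indices $i$ with $(z,\sigma)\in\operatorname{supp}\rho_i$. At nearby points this set can only become smaller. Hence $\min_{i\in I(z,\sigma)}\delta_i$ is positive and lower semicontinuous, and there is a continuous $\tau>0$ with
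$$(1+1/\sigma)\,\tau(z,\sigma)\le\delta_i\qquad\forall\,i\in I(z,\sigma).$$
Define $\Theta(z,\sigma,t)$ by applying to $z$, in order, the maps $\Theta_i(\cdot,\rho_i(z,\sigma)t)$ with $i\in I(z,\sigma)$. All intermediate points lie in each of the corresponding balls $E(z_i,2\delta_i)$. So the composition is defined, and it satisfies (7). It is continuous because $\Theta_i(\cdot,0)$ is the identity, which allows us to use a fixed finite set of indices near each point.

Now let $T(p)>0$, and omit $p$ from the notation. Starting from $\zeta_0=(x,\lambda)$ and $R_0=T$, put
$$t_k:=\min\{\tau(\zeta_k,\sigma),R_k/2\},\qquad\zeta_{k+1}:=\Theta(\zeta_k,\sigma,t_k),\qquad R_{k+1}:=R_k-t_k.$$
By induction, $\zeta_k=(y_k,\lambda-T+R_k)$ satisfies (6). The recursion is therefore well defined, and its terms are continuous in $p$. Moreover,
$$\sigma\|y_j-y_k\|\le R_k-R_j\qquad(j\ge k),$$
so $\zeta_k$ converges to some $\zeta_\infty\in E$. If $R_\infty:=\lim R_k$ were positive, $\zeta_\infty$ would satisfy (6). Then $t_k\to\min\{\tau(\zeta_\infty,\sigma),R_\infty/2\}>0$, which is impossible. Thus $R_k\to0$, and $\xi:=\lim y_k$ satisfies the required inequalities.

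The bound $\|\xi-y_k\|\le R_k/\sigma$ shows that $\xi$ is continuous on $\{T>0\}$, since its right-hand side is continuous and tends to zero pointwise. On $\{T=0\}$ set $\xi:=x$. Continuity there follows from $\|\xi-x\|\le T/\sigma$. □

The next lemma recovers the slope from descent steps of fixed length.

**Lemma 2.2** *Let $z_0=(x_0,\lambda_0)\in E$ and $\delta,\sigma>0$, and let $\Phi$ be uniformly continuous on $B(x_0,\delta)\cap D_\psi$. Suppose that there are arbitrarily small $h>0$ for which some continuous map $S:E(z_0,\delta)\to X$ satisfies*
$$\|S(y,\mu)-y\|\le h,\qquad f(S(y,\mu))\le\mu-\sigma h.$$
*Then $s(z_0)\ge\sigma$.*

*Proof* Write $\omega:=\omega_{B(x_0,\delta)}$ and $\delta_1:=\delta/(4(2+\sigma))$. Take $h\le\delta_1$ and $S$ as in the statement. Starting from $z=(y,\mu)\in E(z_0,\delta/2)$, iterate the map $(y,\mu)\mapsto(S(y,\mu),\mu-\sigma h)$. The iterates $(y^j,\mu-j\sigma h)$ stay in $E(z_0,\delta)$ as long as $jh\le2\delta_1$.

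Let $L(z,\cdot)$ be the piecewise affine path with $L(z,jh)=y^j$. Then $L$ is continuous on $E(z_0,\delta/2)\times[0,\delta_1]$, and the convexity of $\psi$ yields
$$\|L(z,t)-y\|\le t,\qquad f(L(z,t))\le\mu-\sigma t+\omega(h).\tag{8}$$

It remains to remove the error $\omega(h)$. Fix $0<\epsilon<\min\{1,\sigma\}$ and put $a_k:=2^{-k}\delta_1$. For each $k\ge0$, choose a map $L_k$ satisfying (8) with error at most $\epsilon a_{k+2}$. For $t\in[0,\delta_1]$, let $t_k$ be the length of $[0,t]\cap[a_{k+1},a_k]$. Then $\sum_kt_k=t$, and $t_{k+1}=a_{k+2}$ whenever $t_k>0$.

Given $(y_0,\mu_0)\in E(z_0,\delta/4)$, define
$$y_{k+1}:=L_k((y_k,\mu_k),t_k),\qquad\mu_{k+1}:=\mu_k-\sigma t_k+\epsilon t_{k+1}.$$
The point $(y_{k+1},\mu_{k+1})$ belongs to $E$. Indeed, this follows from (8) if $t_k>0$, and from $y_{k+1}=y_k$ if $t_k=0$. Its distance from $(y_0,\mu_0)$ is at most $(1+\sigma)\delta_1<\delta/4$, so the recursion can be continued.

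Since $\|y_{k+1}-y_k\|\le t_k\le a_{k+1}$, the $y_k$ converge uniformly to a continuous map $H((y_0,\mu_0),t)$. We have $\|H-y_0\|\le t$ and, because $E$ is closed, $f(H)\le\mu_0-(\sigma-\epsilon)t$. Hence $s(z_0)\ge\sigma-\epsilon$. □

Condition (2) enters in the following lemma.

**Lemma 2.3** *Let $z_0=(x_0,\lambda_0)\in E$ and $\delta,\kappa,\sigma>0$. Assume that $\omega:=\omega_{B(x_0,\delta)}$ satisfies* (2) *and that $s>\sigma$ on $E(z_0,\delta)\setminus E_\kappa$. Then $s(z_0)\ge\sigma$.*

*Proof* Fix $0<\epsilon<\min\{1,\sigma\}$, and put $M:=1+\sigma$ and $b:=\kappa/(12M)$. By (2), there are arbitrarily small $a>0$ with $\omega(a)\le\sqrt{b\epsilon a}$. For $h:=\sqrt{ba/\epsilon}$, inequality (3) gives
$$\omega(t)\le\epsilon h+\frac{\kappa\,t}{12Mh}\qquad\forall\,t\ge0.\tag{9}$$
Put $\theta_0:=4\sigma h/\kappa$, and take $a$ so small that
$$8Mh\le\delta,\qquad3Mh+\omega(3Mh)\le\kappa/2,\qquad3M\theta_0\le\epsilon.\tag{10}$$
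We build a descent step on $P:=E(z_0,\delta/2)$ by two moves. The first is effective far from $E_\kappa$, and the second near it.

For $z=(y,\mu)\in P$, let $\tau(z):=\min\{h,d(z,E_\kappa)/M\}$. Apply Lemma 2.1 to the inclusion $P\to E$, with constant $\sigma$ and $T=\sigma\tau$. This is allowed, because the points satisfying (6) are at distance less than $M\tau(z)$ from $z$, and so lie in $E(z_0,\delta)\setminus E_\kappa$. We get a continuous map $z\mapsto(y_1,\mu_1)\in E$ with
$$\|y_1-y\|\le\tau(z),\qquad\mu_1=\mu-\sigma\tau(z).$$

Next, let $N:=\{z\in P:d(z,E_\kappa)<2Mh\}$. If $z\in N$, there is $(v,\nu)\in E_\kappa$ at distance less than $3Mh$ from $(y_1,\mu_1)$. From $\psi(v)\le\nu-\kappa-\Phi(v)$ and (10) we obtain
$$\|v-y_1\|<3Mh,\qquad\psi(v)<\mu_1-\Phi(y_1)-\kappa/2.\tag{11}$$
For fixed $z$, these conditions define a convex set of points $v$. For fixed $v$, they define an open set of points $z$. A partition of unity therefore provides a continuous map $v:N\to X$ satisfying (11).

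Choose a continuous $\theta:P\to[0,\theta_0]$ which equals $\theta_0$ where $d(z,E_\kappa)\le Mh$ and vanishes where $d(z,E_\kappa)\ge3Mh/2$. Define
$$S(z):=y_1+\theta(z)(v(z)-y_1)\quad\text{on }N,\qquad S(z):=y_1\quad\text{on }P\setminus N.$$
This map is continuous. By (10), it takes values in $B(x_0,\delta)\cap D_\psi$ and satisfies $\|S(z)-y\|\le(1+\epsilon)h$. Convexity, (11), and (9) give
$$\psi(S(z))\le\mu_1-\Phi(y_1)-\frac\kappa2\theta(z),\qquad\Phi(S(z))\le\Phi(y_1)+\epsilon h+\frac\kappa4\theta(z).$$
At each $z\in P$ we have $\tau(z)=h$ or $\theta(z)=\theta_0$. Consequently,
$$f(S(z))\le\mu-\sigma\tau(z)-\frac\kappa4\theta(z)+\epsilon h\le\mu-(\sigma-\epsilon)h.$$
Since $h$ can be arbitrarily small, Lemma 2.2 yields $s(z_0)\ge(\sigma-\epsilon)/(1+\epsilon)$. Now let $\epsilon\to0^+$. □

A category argument removes the need for a uniform gap $\kappa$.

**Theorem 2.1** *Let $(\mathrm H_f^*)$ hold. Then, for every $z\in E$,*
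$$s(z)=\sup_{\delta>0}\ \inf\{|df|(y):\ y\in D_\psi,\ (y,f(y))\in E(z,\delta)\}.\tag{12}$$

*Proof* The inequality $\le$ follows from the lower semicontinuity of $s$. For the converse, let $\sigma>0$, and let $W$ be an open subset of $E$ such that $s>\sigma$ at all points of $W$ lying on the graph of $f$. It suffices to prove that $s\ge\sigma$ on $W$.

Suppose that $Z_0:=\{z\in W:s(z)<\sigma\}$ is nonempty, and let $Z$ be its closure in $W$. Then $s\le\sigma$ on $Z$, so $Z$ misses the graph. It is therefore covered by the closed sets $E_{1/k}$, $k\in\mathbb N$. Being locally closed in the complete space $E$, the set $Z$ is a Baire space. Hence there are $\kappa>0$ and an open set $W'\subseteq W$ with
$$\emptyset\ne Z\cap W'\subseteq E_\kappa.$$
Pick $z_0=(x_0,\lambda_0)\in Z_0\cap W'$ and $\sigma'\in\,]s(z_0),\sigma[$. Then $z_0\in E_\kappa$, and $s>\sigma'$ on $W'\setminus E_\kappa$.

If $\psi|_{D_\psi}$ is continuous at $x_0$, then $f(y)\le\mu-\kappa/2$ for all $(y,\mu)\in E$ near $z_0$. The choice $H((y,\mu),t)=y$ in (4) then gives $s(z_0)=+\infty$. Otherwise, $(\mathrm H_f^*)$ and Lemma 2.3 give $s(z_0)\ge\sigma'$. Both conclusions contradict the choice of $\sigma'$. □

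## 3 Existence of critical points

Let $B\subseteq X$ be closed. Following [13], but without asking for compactness, we call a class $\mathcal F$ of subsets of $X$ *homotopy-stable with extended boundary $B$* if it has the following property: $\eta(\{1\}\times A)\in\mathcal F$ whenever $A\in\mathcal F$ and $\eta:[0,1]\times X\to X$ is continuous, with $\eta(t,x)=x$ for $t=0$ and for $x\in B$. We shall use two assumptions.

$(\mathrm a_1)$ *$\mathcal F$ is homotopy-stable with extended boundary $B$, and $c:=\inf_{A\in\mathcal F}\sup_Af$ is finite.*

$(\mathrm a_2)$ *$F$ is a subset of $X$ such that $\sup_Bf\le\inf_Ff$ and*
$$(A\cap F)\setminus B\ne\emptyset\qquad\forall\,A\in\mathcal F.\tag{13}$$

Together they give $\inf_Ff\le c$. Throughout this section we fix a *weight*, that is, a function $w:X\to\,]0,+\infty[$ with $|w(x)-w(y)|\le\|x-y\|$. The choices $w\equiv1$ and $w(x)=1+\|x\|$ correspond to Palais–Smale and Cerami sequences, respectively.

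We begin with a quantitative statement.

**Lemma 3.1** *Assume $(\mathrm H_f^*)$, $(\mathrm a_1)$, and $(\mathrm a_2)$. Let $a,b\in\mathbb R$ and $A\in\mathcal F$ satisfy*
$$\sup_Bf\le a\le\inf_Ff,\qquad\sup_Af<b.$$
*Then for each $\delta\in\,]0,1]$ there is $x\in D_\psi\setminus B$ such that*
$$|f(x)-a|<b-a,\qquad w(x)|df|(x)\le\frac{16(b-a)}\delta,\qquad\max\{d(x,A),d(x,F)\}<\delta w(x).$$

*Proof* Put $b':=\sup_Af$, so that $a\le b'<b$ by (13). Define
$$\Delta:=b-a,\qquad\gamma:=\frac\delta{12},\qquad\ell(x):=\max\{d(x,A),d(x,F)\},\qquad\sigma(x):=\frac\Delta{\gamma w(x)}.$$
Suppose that the conclusion is false, and consider the open subset of $E$ given by
$$W:=\{(y,\mu)\in E:|\mu-a|<\Delta,\ \ell(y)<\delta w(y)\}\setminus(B\times\,]-\infty,a]).$$
If $(y,f(y))\in W$, then $y\notin B$, and so $w(y)|df|(y)>16\Delta/\delta$. By Theorem 2.1 and the continuity of $w$, we have $w(y)s(y,\mu)\ge16\Delta/\delta$ on all of $W$.

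It follows that $s(y,\mu)>\sigma(x)$ whenever $x\in X$ and $(y,\mu)\in E$ satisfy
$$\ell(x)<4\gamma w(x),\qquad\|y-x\|\le3\gamma w(x),\qquad|\mu-a|<\Delta,\qquad(\mu>a\ \text{ or }\ y\notin B).\tag{14}$$
Indeed, in this case $\frac34w(x)\le w(y)\le\frac54w(x)$ and $\ell(y)<7\gamma w(x)<\delta w(y)$. Thus $(y,\mu)\in W$ and $s(y,\mu)\ge\frac{16}{15}\sigma(x)$.

The closed set $Y:=\{f\le b'\}$ contains $A\cup B$. We deform it in three steps.

*Step 1.* There are continuous maps $\xi_0:Y\to X$ and $h_0:Y\to[a,b[$ such that
$$f(\xi_0(x))\le h_0(x),\qquad\|\xi_0(x)-x\|\le\gamma w(x),\qquad(\xi_0(x),h_0(x))=(x,a)\ \text{ if }x\in B.$$
If $B=\emptyset$, take $\xi_0(x)=x$ and $h_0=b'$. Otherwise, note that $q_0(x):=(x,b'-\Phi(x))$ maps $Y$ into the convex set $\operatorname{epi}\psi$. By Dugundji's theorem, the map $x\mapsto(x,a-\Phi(x))$ on $B$ has a continuous extension $q_1:Y\to\operatorname{epi}\psi$. For $\theta\in[0,1]$, write
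$$(1-\theta)q_0(x)+\theta q_1(x)=(y_\theta(x),\nu_\theta(x)),\qquad\mu_\theta(x):=\nu_\theta(x)+\Phi(y_\theta(x)).$$
Then $(y_\theta(x),\mu_\theta(x))\in E$. For $x\in B$, this point equals $(x,(1-\theta)b'+\theta a)$. Hence the set
$$O:=\{x\in Y:\ \|y_\theta(x)-x\|<\gamma w(x)\ \text{and}\ \mu_\theta(x)<b\ \ \forall\,\theta\in[0,1]\}$$
contains $B$. It is open in $Y$, because $[0,1]$ is compact. Choose a continuous $\theta:Y\to[0,1]$ equal to $1$ on $B$ and to $0$ outside $O$. The maps $\xi_0(x):=y_{\theta(x)}(x)$ and $h_0(x):=\max\{a,\mu_{\theta(x)}(x)\}$ have the required properties.

*Step 2.* Let $\chi:Y\to[0,1]$ be continuous, with $\chi=1$ where $\ell\le3\gamma w$ and $\chi=0$ where $\ell\ge4\gamma w$. Apply Lemma 2.1 with $P=Y$, the map $(\xi_0,h_0)$, the function $\sigma$, and
$$T_1:=\chi\cdot(h_0-a).$$
Every point satisfying (6) fulfils (14) with $\mu>a$, so the lemma applies. Writing $h_1:=h_0-T_1\in[a,b[$, we obtain a continuous $\xi_1:Y\to X$ with
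$$f\circ\xi_1\le h_1,\qquad\|\xi_1-\xi_0\|\le T_1/\sigma\le\gamma w.$$

*Step 3.* Apply Lemma 2.1 again, now to $(\xi_1,h_1)$, $\sigma$, and
$$T_2(x):=\chi(x)\min\{\Delta,\ \sigma(x)\,d(\xi_1(x),B)\}.$$
This time every point satisfying (6) fulfils (14) with $y\notin B$. We obtain a continuous $\xi_2:Y\to X$ with
$$f\circ\xi_2\le h_1-T_2,\qquad\|\xi_2-\xi_1\|\le T_2/\sigma\le\gamma w.$$

Both $T_1$ and $T_2$ vanish on $B$, so $\xi_2$ is the identity there. Extend $\xi_2$ continuously to $X$. The homotopy $\eta(t,x):=x+t(\xi_2(x)-x)$ shows that $\xi_2(A)\in\mathcal F$. By (13), there is $x\in A$ with $\xi_2(x)\in F\setminus B$.

For this point, $\ell(x)\le\|\xi_2(x)-x\|\le3\gamma w(x)$. Hence $\chi(x)=1$ and $h_1(x)=a$, which gives
$$a\le f(\xi_2(x))\le a-T_2(x).$$
Therefore $T_2(x)=0$. This forces $\xi_2(x)=\xi_1(x)\in B$, a contradiction. □

We can now prove the main result.

**Theorem 3.1** *Assume $(\mathrm H_f^*)$, $(\mathrm a_1)$, and $(\mathrm a_2)$. Let $\{A_n\}\subseteq\mathcal F$ satisfy $\sup_{A_n}f\to c$. Then there is a sequence $\{x_n\}\subseteq D_\psi\setminus B$ such that:*

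$(\mathrm i_1)$ *$f(x_n)\to c$.*

$(\mathrm i_2)$ *$\epsilon_n:=w(x_n)|df|(x_n)\to0$, and*
$$w(x_n)\big(\Phi^0(x_n;x-x_n)+\psi(x)-\psi(x_n)\big)\ge-\epsilon_n\|x-x_n\|\qquad\forall\,x\in D_\psi.$$

$(\mathrm i_3)$ *$d(x_n,F)/w(x_n)\to0$, provided $\inf_Ff=c$.*

$(\mathrm i_4)$ *$d(x_n,A_n)/w(x_n)\to0$.*

*Proof* We may assume that $b_n:=\sup_{A_n}f+1/n$ is finite for all $n$. If $\inf_Ff=c$, put $a_n:=c$ and $F_n:=F$.

If $\inf_Ff<c$, then $\sup_Bf<c$. Choose $a_n\in\,]\sup_Bf,c[$ with $a_n\to c$, and put $F_n:=\{f>a_n\}$. This set is disjoint from $B$ and meets every member of $\mathcal F$, so it satisfies $(\mathrm a_2)$.

In both cases $b_n-a_n\to0^+$. Apply Lemma 3.1 to $F_n$, $A_n$, $a_n$, $b_n$, with $\delta_n:=\min\{1,\sqrt{b_n-a_n}\}$. The resulting points have all the stated limits. The inequality in $(\mathrm i_2)$ follows from Proposition 2.1. □

Given a nonempty set $S\subseteq X$, consider the following compactness condition.

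$(\mathrm C^w)_{S,c}$ *If $\{x_n\}\subseteq D_\psi$ satisfies $f(x_n)\to c$, $w(x_n)|df|(x_n)\to0$, and $d(x_n,S)/w(x_n)\to0$, then a subsequence converges to a point $x$ with $f(x)=c$.*

**Theorem 3.2** *Assume $(\mathrm H_f^*)$, $(\mathrm a_1)$, and $(\mathrm a_2)$. If $(\mathrm C^w)_{X,c}$ holds, then $K_c(f)\ne\emptyset$. If $\inf_Ff=c$ and $(\mathrm C^w)_{F,c}$ holds, then $K_c(f)\cap\overline F\ne\emptyset$. Every $x\in K_c(f)$ satisfies*
$$\Phi^0(x;v-x)+\psi(v)-\psi(x)\ge0\qquad\forall\,v\in D_\psi.\tag{15}$$

*Proof* Take $\{x_n\}$ from Theorem 3.1. Along a subsequence, $(x_n,f(x_n))\to(x,f(x))$ with $f(x)=c$. Since $w(x)>0$ and $s$ is lower semicontinuous, $|df|(x)=0$. If $\inf_Ff=c$, then $(\mathrm i_3)$ gives $x\in\overline F$. Finally, (15) is a special case of (5). □

**Remark 3.1** For locally Lipschitz $\Phi$, the requirement $f(x)=c$ in $(\mathrm C^w)_{S,c}$ is automatic. Indeed, the limit $x$ lies in $D_\psi$. If $L$ is a Lipschitz constant for $\Phi$ near $x$, then (5) gives
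$$\psi(x_n)\le\psi(x)+(L+|df|(x_n))\|x-x_n\|$$
for large $n$, whence $f(x_n)\to f(x)$. By Proposition 2.1, the Cerami condition $(\mathrm C)_c$ of [17] therefore implies $(\mathrm C^w)_{X,c}$ for $w=1+\|\cdot\|$. So, under $(\mathrm C)_c$, the conclusions of [17, Theorems 3.2 and 3.3] hold at any finite level $c$ with no continuity assumption on $\psi$. For Hölder continuous $\Phi$, the requirement $f(x)=c$ cannot be omitted; see $(\mathrm j_3)$ below.

## 4 Some counterexamples

In this section, a *Palais–Smale sequence at level $c$* means a sequence $\{u_n\}\subseteq D_\psi$ such that $f(u_n)\to c$ and, for some nonnegative $\epsilon_n\to0$,
$$\Phi^0(u_n;v-u_n)+\psi(v)-\psi(u_n)\ge-\epsilon_n\|v-u_n\|\qquad\forall\,v\in D_\psi.\tag{16}$$
Every sequence satisfying $(\mathrm i_1)$ and $(\mathrm i_2)$ with $w\ge1$ is of this kind.

We say that $f$ has a *mountain pass at level $c$* if $(\mathrm a_1)$ and $(\mathrm a_2)$ hold with the following data: $B$ consists of two points, $\mathcal F$ consists of the images of the paths joining them, and $F$ is a closed set with $\sup_Bf<\inf_Ff$.

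**Theorem 4.1** *In each of the cases below, there is a function $f=\Phi+\psi$ on $X$ with a mountain pass at level $1$, where $\psi$ is convex, proper, and lower semicontinuous, $\Phi$ is bounded and $\alpha$-Hölder continuous on $X$, and the stated property holds.*

$(\mathrm j_1)$ *$X=L^1(0,+\infty)$ and $\alpha=1/2$: there is no Palais–Smale sequence at level $1$.*

$(\mathrm j_2)$ *$\dim X\ge2$ and $0<\alpha<1/2$: there is no Palais–Smale sequence at level $1$.*

$(\mathrm j_3)$ *$\dim X\ge2$ and $0<\alpha<1$: every Palais–Smale sequence at level $1$ converges to $0$, but $f(0)=0$, and no point at level $1$ satisfies* (15).

In these examples $\Phi$ creates a thin ridge that runs into a discontinuity point of $\psi$. The profile of the ridge is the $C^1$ function
$$g(\xi):=3\big((1-(\xi+2)^2)^+\big)^2.$$
It is positive exactly on $]-3,-1[$, and $\max g=g(-2)=3$. Put $G(\xi):=\xi+g(\xi)$. With $t=\xi+2\in[-1,1]$, one computes
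$$G(\xi)-\xi G'(\xi)=g(\xi)-\xi g'(\xi)=3(1-t^2)(3t^2-8t+1).\tag{17}$$
The zeros of (17) in $[-3,-1]$ are $-3$, $-1$, and one point $\xi_*\in\,]-2,-7/4[$. Since $g(\xi_*)>3(15/16)^2>|\xi_*|$, we have
$$G(\xi_*)>0,\qquad g'(\xi_*)=g(\xi_*)/\xi_*<-1.\tag{18}$$
Thus $G$ vanishes at none of these three points, so $G$ and $G'$ have no common zero in $[-3,-1]$.

**Lemma 4.1** *Let $f$ be as in* (1)*, with $\Phi(0)=\psi(0)=0$. Let $R:X\to\mathbb R$ be continuous with $R(0)=0$, let $m$ be continuous on $\{R>0\}$, and put $\xi:=(m-1)/R$ on that set. Assume that:*

$(\mathrm b_1)$ *If $u\in D_\psi$ and $R(u)>0$, then $m(u)\le\psi(u)$, $\Phi(u)=R(u)g(\xi(u))$, and $0<R(tu)\le R(u)$ for $t\in\,]0,1]$.*

$(\mathrm b_2)$ *There is a continuous map $e:\,]0,1]^2\to D_\psi$ such that $R=\rho$ and $m=\psi=\tau$ at $e(\rho,\tau)$.*

*Then $f$ has a mountain pass at level $1$.*

*Proof* Let $B:=\{0,e(1,1/4)\}$, so that $\sup_Bf=1/4$. For $0<\rho<1$, the open set
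$$V_\rho:=\{R>\rho,\ m>1-2R\}$$
contains $e(1,1/4)$, and its closure does not contain $0$. Hence $\partial V_\rho$ misses $B$ and meets every path joining the two points.

At a point of $\partial V_\rho\cap D_\psi$, either $R=\rho$ and $f\ge m\ge1-2\rho$, or $m=1-2R$ and $f\ge m+3R>1$. Thus $F:=\partial V_{1/4}$ satisfies $\inf_Ff\ge1/2$. Letting $\rho\to0^+$ also shows that $c\ge1$.

For the opposite bound, go from $0$ to $e(\rho,1)$ along a segment, where $f\le1+3\rho$. Continue to $e(1,1)$ along $e(\cdot,1)$, and then to $e(1,1/4)$ along $e(1,\cdot)$. On these two arcs $\xi>-1$, so $f=\psi\le1$. Hence $c=1$. □

**Lemma 4.2** *Let $\Sigma\subseteq X$ be convex, let $r\in X^*$ with $\|r\|\le1$, and let $k,\beta\ge1$. Let $\Phi:\Sigma\to\mathbb R$ be bounded, with $0\le\Phi\le3(r^+)^k$. Suppose that, on $\Sigma\cap\{r>0\}$, it agrees with a $C^1$ function whose derivative there has norm at most $Cr^{-\beta}$. Then $\Phi$ is Hölder continuous on $\Sigma$ with exponent $k/(k+\beta)$.*

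*Proof* It suffices to consider $u,v\in\Sigma$ with $0<t:=\|u-v\|\le1$. Put $l:=t^{1/(k+\beta)}\ge t$. If $r\ge l$ at both points, then $|\Phi(u)-\Phi(v)|\le Ctl^{-\beta}=Cl^k$. Otherwise $r\le2l$ at both, and $|\Phi(u)-\Phi(v)|\le3(2l)^k$. □

*Proof of Theorem 4.1* We begin with $(\mathrm j_1)$. Let $r(u):=\int_0^\infty u\,dx$, and let $K$ be the closed convex set of nonnegative, nonincreasing functions $u\in L^1(0,+\infty)$ with $r(u)\le2$. Put
$$\psi(u):=\|u\|_\infty\ \text{ on }K,\qquad\psi:=+\infty\ \text{ elsewhere}.$$
This function is convex, proper, and lower semicontinuous.

Let $j(y):=3((1-y)^+)^2$ for $y\ge0$, so that $\int_0^1j\,dy=1$. When $r=r(u)>0$, define
$$m(u):=\frac1r\int_0^\infty j(x/r)\,u(x)\,dx=\int_0^1j(y)\,u(ry)\,dy.$$
The map $r\mapsto j(\cdot/r)\in L^\infty$ is $C^1$. Hence $m$ is $C^1$ on $\{r>0\}$, with
$$m'(u)v=\frac1r\int_0^\infty j(x/r)\,v\,dx-\frac{r(v)}{r^2}\int_0^\infty\Big(j(x/r)+\frac xr\,j'(x/r)\Big)u\,dx.$$

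On the convex cone $\Sigma:=\{u:\|u\|\le2r(u)\}$, put
$$\Phi:=r\,g(\xi),\qquad\xi:=\frac{m-1}r,\qquad\Phi(0):=0.$$
On $\Sigma\setminus\{0\}$ we have $|m|\le6$ and $\|m'\|\le C/r$. In particular, $\xi\le-1$ implies $r\le7$. So $\Phi$ is bounded, and
$$\Phi'=(g(\xi)-\xi g'(\xi))\,r'+g'(\xi)\,m'$$
has norm at most $C'/r$. By Lemma 4.2, $\Phi$ is $1/2$-Hölder on $\Sigma$, say with constant $C''$. McShane's formula $u\mapsto\inf_{v\in\Sigma}(\Phi(v)+C''\|u-v\|^{1/2})$ from [19], followed by truncation, extends it to a bounded $1/2$-Hölder function on $X$. The extension is $C^1$ near every point of $K\setminus\{0\}$, since these points are interior to $\Sigma$.

Lemma 4.1 applies with $R=r$ and $e(\rho,\tau)=\tau\mathbf 1_{]0,\rho/\tau[}$. Thus $f$ has a mountain pass at level $1$.

Suppose that $\{u_n\}$ is a Palais–Smale sequence at this level. We may assume $u_n\ne0$, and we write $r_n,m_n,\xi_n,\psi_n$ for the values at $u_n$. Note that $0\le m_n\le\psi_n\le f(u_n)$.

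If $\xi_n\notin\,]-3,-1[$, then $\Phi(u_n)=0$ and $\Phi'(u_n)=0$. Taking $v=0$ in (16) gives $f(u_n)=\psi_n\le2\epsilon_n$, which is false for large $n$. So we may assume $\xi_n\in\,]-3,-1[$, and hence $r_n<1$.

We test (16) along two curves. Suppose that $b\mapsto v_b\in D_\psi$ is defined near $b=1$, with $\|v_b-u_n\|\le(L+o(1))|b-1|$. Since $\Phi$ is $C^1$ near $u_n$, inequality (16) gives
$$\Big|\frac d{db}f(v_b)\Big|_{b=1}\Big|\le L\epsilon_n$$
whenever this derivative exists.

First take $v_b(x):=u_n(x/b)$. This leaves $m$ and $\psi$ unchanged and multiplies $r$ by $b$. By monotonicity, $\|v_b-u_n\|=|b-1|r_n$. We obtain
$$|g(\xi_n)-\xi_ng'(\xi_n)|\le\epsilon_n.\tag{19}$$

Next take $v_b(x):=b\,u_n(bx)$. This leaves $r$ unchanged and multiplies $\psi$ by $b$. Moreover,
$$\|v_b-u_n\|\le\frac{2|b-1|r_n}b,\qquad m(v_b)=\frac1{r_n}\int_0^\infty j\Big(\frac x{br_n}\Big)u_n(x)\,dx.$$
Differentiation gives
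$$|\psi_n+\widetilde m_n\,g'(\xi_n)|\le2\epsilon_n,\qquad\widetilde m_n:=\int_0^16y(1-y)\,u_n(r_ny)\,dy\in[0,\psi_n].\tag{20}$$

By (17) and (19), along a subsequence $\xi_n$ tends to $-3$, $-1$, or $\xi_*$. In the first two cases $g(\xi_n)\to0$ and $g'(\xi_n)\to0$. Then (20) gives $\psi_n\to0$, so $f(u_n)\to0$, a contradiction.

Hence $\xi_n\to\xi_*$. In the identity
$$f(u_n)-1=(\psi_n-m_n)+r_nG(\xi_n),$$
both terms on the right are eventually nonnegative, and $G(\xi_*)>0$. Thus $r_n\to0$ and $\psi_n-m_n\to0$. Since $m_n=1+r_n\xi_n$, it follows that $\psi_n\to1$.

Apply the Cauchy–Schwarz inequality to $\sqrt{12}\,y$ and $\sqrt3\,(1-y)$, with respect to the nonnegative measure $(\psi_n-u_n(r_ny))\,dy$ on $[0,1]$. It gives
$$0\le\psi_n-\widetilde m_n\le(4\psi_n)^{1/2}(\psi_n-m_n)^{1/2}\to0.$$
Passing to the limit in (20) yields $1+g'(\xi_*)=0$, against (18). This proves $(\mathrm j_1)$.

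We turn to $(\mathrm j_2)$ and $(\mathrm j_3)$, first with $X=\mathbb R^2$. Fix $p>1$ and $k\ge1$, and put $\beta:=p/(p-1)$. Define
$$\psi(x,y):=x^p/y^{p-1}\quad\text{for }0\le x\le2,\ y>0,\qquad\psi(0,0):=0,$$
and $\psi:=+\infty$ elsewhere. This is the closed perspective of $x^p$, restricted to a strip, so it is convex and lower semicontinuous.

Let $R:=(x^+)^k$. For $x>0$, set $m:=\min\{x^p/y^{p-1},2\}$ if $y>0$, and $m:=2$ if $y\le0$. Define
$$\Phi:=R\,g(\xi)\ \text{ with }\ \xi:=\frac{m-1}R\quad\text{for }x>0,\qquad\Phi:=0\quad\text{for }x\le0.$$
The function $\Phi$ is nonnegative and $C^1$ on $\{x>0\}$, so its gradient vanishes at its zeros in that half-plane. Where $\Phi>0$ we have $m<1-R$. This implies $x<1$, $y>x^\beta$, and $m=\psi$, whence
$$|\nabla\Phi|\le C(1+1/x+1/y)\le3Cx^{-\beta}.$$
Thus $\Phi$ is bounded and, by Lemma 4.2, Hölder continuous with exponent $k/(k+\beta)$. Lemma 4.1 applies with $e(\rho,\tau)=(\rho^{1/k},\rho^{\beta/k}\tau^{-1/(p-1)})$.

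Let $u_n=(x_n,y_n)$ be a Palais–Smale sequence at level $1$. Then $x_n>0$ for large $n$. If $\Phi(u_n)=0$ along a subsequence, then $\psi(u_n)\to1$ along it, so that subsequence is bounded. Taking $v=0$ in (16) gives $\psi(u_n)\le\epsilon_n|u_n|\to0$, which is absurd.

Hence $\Phi(u_n)>0$ for large $n$. Near such a point $f=1+R\,G(\xi)$ is $C^1$, so (16) gives $\nabla f(u_n)\to0$. The partial derivatives are
$$\partial_xf=kx^{k-1}\Big\{G(\xi)+G'(\xi)\Big(\frac{p\psi}{kR}-\xi\Big)\Big\},\qquad\partial_yf=-(p-1)\,G'(\xi)\,\frac\psi y.\tag{21}$$

Consider any subsequence along which $\xi_n\to\bar\xi\in[-3,-1]$. If $G(\bar\xi)\ne0$, then $f(u_n)\to1$ forces $x_n\to0$. If $G(\bar\xi)=0$, then $G'(\bar\xi)\ne0$. As $p\psi/(kR)-\xi\ge1$, the expression in braces stays away from zero, and so $k>1$ and $x_n\to0$. In either case $\psi(u_n)=1+x_n^k\xi_n\to1$ and $y_n\sim x_n^\beta$.

We conclude that the whole sequence tends to $0$. A point at level $1$ satisfying (15) would give a constant Palais–Smale sequence, so there is no such point. Choosing $k$ with $k/(k+\beta)\ge\alpha$ proves $(\mathrm j_3)$ in the plane.

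If $k=1$, the preceding argument shows that $G(\bar\xi)\ne0$. From $\partial_yf(u_n)\to0$ we get $G'(\xi_n)=o(y_n)=o(x_n)$. Then (21) gives $\partial_xf(u_n)\to G(\bar\xi)\ne0$, a contradiction. Since $1/(1+\beta)$ takes every value in $]0,1/2[$, this proves $(\mathrm j_2)$ in the plane.

Finally, for general $X$, identify a two-dimensional subspace with $\mathbb R^2$. Compose $\Phi$, $R$, and $m$ with a bounded projection onto it, and let $\psi=+\infty$ off the subspace. Lemma 4.1 still applies, and every Palais–Smale sequence at level $1$ is, for large $n$, one for the planar function. □

**Corollary 4.1** *Let $\omega:[0,+\infty[\,\to[0,+\infty[$ be nondecreasing. The following statements are equivalent.*

(i) *$\omega$ satisfies* (2).

(ii) *Under $(\mathrm a_1)$ and $(\mathrm a_2)$, the conclusion of Theorem 3.1 holds in every Banach space, for every $f$ of the form* (1) *with $\Phi$ continuous and $|\Phi(x)-\Phi(y)|\le\omega(\|x-y\|)$.*

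*Proof* Theorem 3.1 shows that (i) implies (ii). If (2) fails, then $\omega(t)\ge\theta\min\{\sqrt t,1\}$ for some $\theta>0$. A small positive multiple of the function in $(\mathrm j_1)$ then contradicts (ii), both for $w\equiv1$ and for $w=1+\|\cdot\|$. □

**Remark 4.1** Take the function in $(\mathrm j_3)$ with $1/2<\alpha<1$. Theorem 3.1 gives points $u_n$ with $f(u_n)\to1$ and $|df|(u_n)\to0$, and these must tend to $0$. Hence $s(0,1)=0$, although $f(0)=0$. So the epigraph condition can fail under $(\mathrm H_f^*)$, even at the min–max level.

**Remark 4.2** Corollary 4.1 concerns all Banach spaces at once. We do not decide whether the exponent $1/2$ itself is admissible in particular spaces, such as $\mathbb R^N$ with $N\ge2$ or an infinite-dimensional Hilbert space.

We close by showing that the denominators in $(\mathrm i_3)$ and $(\mathrm i_4)$ cannot be dropped.

**Example 4.1** Let $X=\mathbb R^2$, $\psi=0$, and
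$$f(x,y):=\frac{2+\sin x}{\sqrt{1+x^2}}\,(1+y)(2-y).$$
Take $B:=\{(0,-1),(0,2)\}$, let $\mathcal F$ consist of the images of the paths joining these points, and put $F:=\mathbb R\times\{0\}$. Let $A_n$ be the polygonal line with successive vertices $(0,-1)$, $(2\pi n,-1)$, $(2\pi n,2)$, $(0,2)$. Then $\sup_{A_n}f\to0$ and
$$\sup_Bf=\inf_Ff=c=0.$$

At every $u=(x,y)$ we have $(1+|u|)|\partial_yf(u)|\ge|1-2y|$. Hence any sequence with $(1+|u_n|)\nabla f(u_n)\to0$ satisfies $y_n\to1/2$, and so $d(u_n,F)\to1/2$. If it also satisfied $d(u_n,A_n)\to0$, then $x_n-2\pi n\to0$. This would give $(1+|u_n|)\partial_xf(u_n)\to9/4$, a contradiction.

Thus, in [17, Theorem 3.1], property $(\mathrm i_6)$ cannot in general be combined with either $(\mathrm i_7)$ or $(\mathrm i_8)$. Moreover, condition $(\mathrm C)_{F,0}$ of [17] holds vacuously here, while $f$ has no critical point at level $0$. The limiting case of [17, Theorem 3.2] therefore also needs a correction, which is supplied by the relative distance in Theorem 3.2 above.
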